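# Only the Square Root Generalizes: A Dichotomy for Activation-Adaptive Methods in Deep Diagonal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation-adaptive methods divide each gradient coordinate by the $p$-th power of the second moment of the incoming activation. The exponent $p=0$ gives SGD, $p=1$ gives a diagonal form of FOOF, and AdaAct uses $p=1/2$ on empirical grounds. We prove that in randomly initialized deep diagonal networks the square root is the only exponent in $[0,1]$ that learns sparse targets from few samples. With $p=1/2$ and depth at least $C\log d$, a $k$-sparse target in dimension $d$ is learned from $O(k\log d)$ samples. With any other exponent, the training flow needs $\Omega(d)$ samples to learn one noiseless coordinate once the depth exceeds $C\log^2d$, whenever training is stopped. The positive result also holds for the stochastic algorithm with small steps. In addition, we separate AdaAct from small-step Adam, extend sparse recovery to wide branches, and bound the activations at every fixed point of AdaAct in ReLU networks independently of depth.

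## 1 Introduction

Adaptive methods such as Adam [2] often train faster than SGD but can generalize worse [3]. Seung, Lee and Ko [1] proposed AdaAct to obtain both advantages by adapting to activations instead of gradients. They report that it stabilizes activations, generalizes better than Adam, and performs best when the activation second moment is raised to the power $p=1/2$.

The last observation is surprising, because the usual derivations of activation preconditioning lead to $p=1$ [5, 6, 7]. The analysis in [1] does not explain it. The convergence bound there assumes bounded activations, and the stability bound contains a term that is controlled only by experiment.

We show that the exponent can decide whether a network generalizes at all. Our setting is the deep diagonal network, a standard model for the implicit bias of optimizers [11]. The gradient of a weight in this model is a product of three factors:

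$$(\text{correlation of its feature with the residual})\times(\text{weights below it})\times(\text{weights above it}).$$

The square root cancels the second factor exactly. Any other exponent leaves the power $1-2p$ of that factor. At depth $L$, a random initialization makes it vary across features by $e^{\Theta(\sqrt L)}$, which overwhelms the information in the labels. Adam normalizes all three factors, so it also discards the size of the correlation. We prove that these effects persist throughout training and determine which features are learned.

Our contributions are as follows.

- **A dichotomy (Theorem 5.3, the main result).** The exponent $p=1/2$ needs $O(\log d)$ samples to learn one feature. Every other $p\in[0,1]$ needs $d^{\Omega(1)}$ samples at depth $C\log d$ and $\Omega(d)$ samples at depth $C\log^2d$.
- **Convergence (Theorems 5.1 and 5.2).** The AdaAct flow has a rate independent of depth and initialization scale. The mini-batch algorithm tracks it with polynomially many steps at logarithmic depth.
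- **Adam and wide branches (Theorems 5.4 and 5.5).** On a task with irrelevant tokens, small-step Adam memorizes while AdaAct learns. Sparse recovery by AdaAct also holds with wide fully connected branches.
- **Stable activations (Theorem 5.6).** In general ReLU networks with weight decay, activations at the fixed points of AdaAct obey a depth-independent bound. For SGD they can be exponentially large at every global minimizer.

## 2 Related Work

**Adaptive Methods.** Wilson et al. [3] constructed a linear problem on which gradient-adaptive methods overfit features private to each example. Theorem 5.4 adapts their idea to deep networks. Jacobs, Zhou and Burkholz [4] showed that sign descent escapes saddles in deep diagonal networks faster than gradient flow.

**Covariance-based Gradient Preconditioning.** KFAC [5], FOOF [6] and LocoProp [7] use the inverse activation covariance. Its benefits for feature learning on anisotropic data are studied in [8, 9], and the effect of fixed preconditioners on linear regression in [10]. In our dichotomy the inputs are isotropic, and the difference between exponents arises inside the network.

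**Diagonal Networks.** The reduction of gradient flow to a mirror flow is standard [11, 12], and we adapt it to activation preconditioning. Sparse recovery by gradient descent is known for small initializations that are equal across coordinates [13, 14, 15]. The closest work to our lower bound is that of Zhao et al. [16], which builds on [17]. They show that gradient flow from a generic infinitesimal initialization minimizes an $\ell_1$ norm whose weights depend on the initialization. We show that such dependence forces linear sample complexity, that it persists for every $p\ne1/2$, and that it becomes harmless at $p=1/2$. Our upper bound uses the dual certificate of Fuchs [18] and a comparison with the oracle estimator, as in the inverse scale space analysis of [19].

**Activation Regularization.** Normalization layers [20] control activations through the architecture. Jacot [22] studies the size of hidden representations under ordinary weight decay at large depth. Theorem 5.6 starts from the known balance identity between adjacent homogeneous layers [21].

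## 3 Preliminaries

### 3.1 Notations

We minimize an empirical risk $\mathcal L$ over $n$ examples. The data matrix $X\in\mathbb R^{n\times d}$ has columns $X_j$. On $\mathbb R^n$ we use $\langle v,v'\rangle_n=v^\top v'/n$ and its norm $\|\cdot\|_n$. We put $s_j=\|X_j\|_n$ and discard zero columns, whose weights never move. The positive constants $c,C$ may change from line to line.

A feed-forward network computes $z^{(\ell)}=\Theta^{(\ell)}\tilde a^{(\ell-1)}$ and $a^{(\ell)}=\phi(z^{(\ell)})$, with input $a^{(0)}=x$ and output $z^{(L)}$. A tilde appends a coordinate $1$ for the bias.

### 3.2 Deep Diagonal Networks

A diagonal network of depth $L\ge2$ passes each feature through its own chain of scalar weights:

$$f(x)=\sum_{j=1}^d u_jx_j,\qquad u_j=\prod_{\ell=1}^Lw_{j,\ell},\qquad \mathcal L(u)=\tfrac12\|y-Xu\|_n^2 .$$

We call $w_{j,L}$ the output weight and the others hidden weights. We write

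$$r=y-Xu,\qquad \rho_j=\langle X_j,r\rangle_n,\qquad P_{j,\ell}=\prod_{\ell'\le\ell}w_{j,\ell'},\qquad Q_{j,\ell}=\prod_{\ell'>\ell}w_{j,\ell'} .$$

Output weights start at zero and hidden weights start nonzero. Let $\omega_{j,\ell}=|w_{j,\ell}(0)|$. Flipping the signs of a hidden weight and its output weight commutes with every algorithm considered here. We therefore take the initial hidden weights to be positive.

## 4 Algorithm

Algorithm 1 is the method of [1] with a general exponent. AdaAct is the case $p=1/2$.

> **Algorithm 1.** At each step, draw a mini-batch and do the following for each layer.
>
> 1. Update $\widehat V$, the bias-corrected exponential moving average (EMA), with factor $\beta_2$, of the batch mean of $\operatorname{diag}(\tilde a\tilde a^\top)$. Here $\tilde a$ is the layer's input.
> 2. Update $\widehat M$, the bias-corrected EMA of the gradient, with factor $\beta_1$.
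> 3. Set $\Theta\leftarrow\Theta-\eta\big(\widehat M(\widehat V^{p}+\epsilon I)^{-1}+\lambda\Theta\big)$.

Until Section 5.3 we take $\lambda=0$. For a diagonal network, the continuous-time form with $\epsilon=0$ is the *$p$-flow*

$$\dot w_{j,\ell}=-\frac{\partial\mathcal L/\partial w_{j,\ell}}{(s_j^2P_{j,\ell-1}^2)^p}=\frac{\rho_j}{s_j^{2p}}\,P_{j,\ell-1}^{1-2p}\,Q_{j,\ell}. \tag{1}$$

**Lemma 4.1.** *Let $p\in[0,1]$. The $p$-flow exists for all $t\ge0$ and satisfies*

$$u_j(t)=B_j(\tau_j(t)),\qquad \tau_j=\frac{\langle X_j,\nu\rangle_n}{s_j^{2p}},\qquad \nu(t)=\int_0^tr .$$

*Here $B_j$ is an odd increasing bijection from an interval onto $\mathbb R$, depending only on $p$ and $(\omega_{j,\ell})_\ell$. Write $T_j=B_j^{-1}$ and $\Psi_j(\tau)=\int_0^\tau B_j$. For $p=1/2$,*

$$\Psi_j=q_{j,1}\circ\dots\circ q_{j,L},\qquad q_{j,\ell}(g)=\omega_{j,\ell}\,g+g^2/2 .$$

*In this case $B_j(2)\ge2^L$, and $\Psi_j(1-\alpha)\le\big(\tfrac{1+\alpha}2\big)^L$ whenever all $\omega_{j,\ell}\le\alpha<1$.*

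Thus $T_j(b)$ is the accumulated correlation that feature $j$ needs in order to reach size $b$. At $p=1/2$, every feature switches on between $1-\alpha$ and $2$, however small or unequal its initial weights are. See Appendix A for the proof.

## 5 Analysis of AdaAct

We use the following assumptions.

**A1.** The initialization is independent of the data, and $0<\omega_{j,\ell}\le\alpha<1$ for $\ell<L$. We put $\bar\tau=1-\alpha$, $\vartheta=(1+\alpha)/2$ and $\kappa=d\vartheta^L$.

**A2.** The $\omega_{j,\ell}$ with $\ell<L$ are i.i.d. from a fixed law on $[\alpha_0,\alpha]$, $\alpha_0>0$, that is not a point mass.

**A3.** The inputs are i.i.d. uniform on $\{\pm1\}^d$, $d\ge2$. The labels are $\langle u^\star,x\rangle$ plus independent $N(0,\sigma^2)$ noise, with $0\le\sigma\le1$. The support $S$ of $u^\star$ has size $k\ge1$, and $\|u^\star\|_\infty\le1$.

Under A3, the excess mean squared test error is $\|u-u^\star\|_2^2$.

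### 5.1 Convergence Analysis

**Theorem 5.1.** *For any data, any nonzero initial hidden weights and any $\bar u$ with $\|\bar u\|_\infty\le2^L$, the $\frac12$-flow satisfies*

$$\mathcal L(u(t))-\mathcal L(\bar u)\le\frac2t\sum_js_j|\bar u_j| .$$

For $p<1/2$, by contrast, estimate (12) below shows that under A1–A3 the flow stays near $u=0$ for a time exponential in $L$. The next result transfers guarantees from the flow to the stochastic algorithm.

**Theorem 5.2.** *Let the inputs lie in $\{\pm1\}^d$, let $|y_i|\le Y$, and let $\alpha_0\le\omega_{j,\ell}<1$ for $\ell<L$. Run Algorithm 1 with $p=1/2$, any $\beta_1,\beta_2\in[0,1)$, and independent uniform mini-batches of any size. For $\bar t,Y\ge1$ and $\delta\in(0,1)$ there is*

$$K\le\Big(\frac{d\,\bar t\,Y\,(2/\alpha_0)^L}{\delta(1-\beta_1)(1-\beta_2)}\Big)^{C},$$

*with $C$ absolute, such that the following holds when $\sqrt\eta+\epsilon\le1/K$. With probability at least $1-\delta$, the iterates satisfy $\|u^{(i)}-u(i\eta)\|_2\le K(\sqrt\eta+\epsilon)$ for all $i\eta\le\bar t$.*

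For fixed $\alpha_0$ and $L=O(\log d)$, the required number of steps is therefore polynomial. See Appendices A and B for the proofs.

### 5.2 Generalization Analysis

**Theorem 5.3 (Dichotomy).** *Assume A1 and A3, and let $\delta\in(0,1/2)$.*

*(i) Let $p=1/2$. There are $c,C$ depending only on $\alpha$ such that, if $n\ge Ck\log(d/\delta)$, then with probability at least $1-\delta$,*

$$\|u(t)-u^\star\|_2\le C\Big(\frac{\sqrt k}{t}+\sigma\sqrt{\frac{k\log(d/\delta)}n}+d\vartheta^L\Big)$$

*for all $t>0$ with $\sigma t\le c\sqrt{n/\log(d/\delta)}$.*

*(ii) Let $p\in[0,1]\setminus\{1/2\}$. Assume also A2, and let the label be $x_1$ without noise. There are $c,C$ depending only on $p$, $\delta$ and the law in A2 with the following property. Suppose that $d\ge C$ and that either*

$$L\ge C\log d\ \text{ and }\ n\le d^{\,c},\qquad\text{or}\qquad L\ge C\log^2d\ \text{ and }\ n\le cd .$$

*Then $\mathcal L(u(t))\to0$, but with probability at least $1-\delta$,*

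$$\sup_{t\ge0}|u_1(t)|\le\delta,\qquad\text{and hence}\qquad\inf_{t\ge0}\|u(t)-u^\star\|_2\ge1-\delta .$$

Once $d\vartheta^L$ is negligible, part (i) gives the rate $\sigma\sqrt{k\log d/n}$ at the last admissible time. This rate is minimax optimal for $k\le d^{1-c}$ [23]. The initialization scale does not have to shrink with $d$.

Part (ii) covers every stopping rule and every rescaling of time. It applies even if all initial hidden magnitudes agree to within one percent. See Appendices C and D for the proof.

**Comparison with Adam.** Consider the following *token task*. The label $y$ is a uniform sign, and $x_0=y$. The other coordinates form $M$ blocks of size $D$. In each block one coordinate, chosen uniformly and independently of everything else, equals $1$, and the rest equal $0$. Thus $d=1+MD$.

An *Adam flow* is a locally uniform subsequential limit, as $\eta\to0$, of the interpolated iterates of full-batch Adam. We take $\beta_1^2<\beta_2<1$, $\epsilon=0$ and $0/0=0$.

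**Theorem 5.4.** *Assume A1 and A2, with $\vartheta^{L-1}\le1/2$. Let $0<\delta\le\bar\tau/4$, $M=\lceil8\delta^{-2}\log(D/\delta)\rceil$ and $64/\bar\tau^2\le n\le\sqrt{\delta D/M}$. With probability at least $1-3\delta$, both statements below hold on the token task.*

1. *The $\frac12$-flow has root mean squared test error at most $C(1/t+\kappa)$ for all $t>0$, where $C$ depends only on $\alpha$.*
2. *Every Adam flow reaches zero training loss in finite time. Up to and including that time, its root mean squared test error is at least $1-\delta$.*

So AdaAct succeeds with a constant number of examples, while Adam fails with as many as order $\sqrt d/\log d$. See Appendix E for the proof.

**Wide Branches.** Lemma 4.1 relies on conservation laws of scalar chains, but sparse recovery holds without them. Let $u_j=W_{j,L}\cdots W_{j,1}$ be a fully connected linear branch with scalar input and output and widths at most $m$. Put $a_{j,\ell}=W_{j,\ell}\cdots W_{j,1}$ and $b_{j,\ell}=(W_{j,L}\cdots W_{j,\ell+1})^\top$. Under A3 the $\frac12$-flow is

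$$\dot W_{j,\ell}=\rho_j\,b_{j,\ell}\operatorname{sgn}(a_{j,\ell-1})^\top,\qquad\operatorname{sgn}(0)\in[-1,1]. \tag{2}$$

**Theorem 5.5.** *Assume A3 with $\sigma=0$ and $u^\star\in\{0,\pm1\}^d$. Suppose that initially $W_{j,L}=0$, $\|W_{j,\ell}\|_{\rm op}\le\alpha<1$, and $\|a_{j,L-1}\|_2\ge A>0$ for $j\in S$. There are $c,C,C_1$ depending only on $\alpha$ with the following property. For $\varepsilon\in(0,1/2)$ put $t_*=C_1\log\frac{Lm}{A\varepsilon}$. If*

$$n\ge Ck^2m\,t_*^2\log(d/\delta)\qquad\text{and}\qquad\kappa\le\frac{c\,\varepsilon}{t_*\sqrt m},$$

*then with probability at least $1-\delta$, every absolutely continuous solution of (2) has $\|u(t_*)-u^\star\|_2\le2\sqrt k\,\varepsilon$.*

For fixed $\varepsilon$ and $\delta$, with $L=O(\log d)$ and $A\ge e^{-O(L)}$, the sample size is $k^2m$ times logarithmic factors. See Appendix F for the proof.

### 5.3 Activation Stability

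We now turn to feed-forward ReLU networks with biases and any fixed sparsity pattern. All widths, including that of the input, are at most $m$. The loss is nonnegative, differentiable and convex in the output, and $\mathcal L_0$ is the risk of the zero predictor. We write $\mathbb E$ for the average over the training set.

A *fixed point* of Algorithm 1 is a parameter at which the full-batch update vanishes:

$$\nabla_{\Theta^{(\ell)}}\mathcal L+\lambda\Theta^{(\ell)}(V_{\ell-1}^p+\epsilon I)=0,\qquad V_{\ell}=\mathbb E\operatorname{diag}\big(\tilde a^{(\ell)}\tilde a^{(\ell)\top}\big), \tag{3}$$

on all trainable entries. Gradients are computed by backpropagation with any value of $\phi'(0)$.

**Theorem 5.6.** *(i) Let $p\in(0,1]$, $\lambda>0$ and $\epsilon\ge0$. At every fixed point and in every layer,*

$$1+\mathbb E\|a^{(\ell)}\|_2^2\le\Big(1+\frac{(m+1)^p\mathcal L_0}\lambda\Big)^{1/p}\big(1+\mathbb E\|x\|_2^2\big)^{(1-p)^\ell}.$$

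*(ii) For every even $L$ there is a network of width two, with one training example and $\lambda=1/(6L)$, for which the following holds. Every global minimizer of $\mathcal L+\frac\lambda2\sum_\ell\|\Theta^{(\ell)}\|_F^2$ has a squared activation of at least $2^{L/4-1}$. AdaAct with $\epsilon=0$ has a fixed point with loss at most $4\lambda^2$, and all its fixed points have squared activations $O(L^2)$.*

See Appendix G for the proof.

## 6 Conclusions

Every exponent in $(0,1]$ bounds the activations at equilibrium independently of depth. In randomly initialized deep diagonal networks, however, only the square root learns sparse targets from logarithmically many samples. This gives a rigorous reason for the choice made in [1].

The results have limits. The lower bounds concern vanishing step sizes, no damping, no weight decay and a zero-initialized output layer. They do not apply to shallow networks or to exactly equal initial weights. Theorem 5.2 requires $\eta$ and $\epsilon$ to be exponentially small in $L$. Theorem 5.6 concerns fixed points and does not assert convergence to them. Whether a similar dichotomy holds for fully connected nonlinear networks remains open.

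## A Proofs of Lemma 4.1 and Theorem 5.1

**Proof of Lemma 4.1.** Drop the index $j$. Define the *chain* $w(\tau)$ as the maximal solution, with positive hidden weights, of

$$w_\ell'=P_{\ell-1}^{1-2p}Q_\ell,\qquad w_\ell(0)=\omega_\ell .$$

By uniqueness, $w_L$ is odd and the hidden weights are even. All weights increase for $\tau>0$. Put $B=P_L$. Then

$$B'=\sum_\ell P_{\ell-1}^{2-2p}Q_\ell^2\ge P_{L-1}(0)^{2-2p}>0.$$

Let $e_\ell=w_\ell^2-\omega_\ell^2$. Since $e_\ell'=2B/P_{\ell-1}^{2p}$, we have, for $\ell<L$,

$$\Psi=\frac{e_1}2,\qquad de_\ell=w_\ell^{2p}\,de_{\ell+1},\qquad e_{\ell+1}=\int_0^{e_\ell}(\omega_\ell^2+v)^{-p}\,dv . \tag{4}$$

If the chain exists for all $\tau$, the bound on $B'$ makes $B$ onto. Otherwise some weight diverges at the endpoint. Then $B$ diverges there, and so does $\Psi$ by (4).

Now solve $\dot\nu=y-\sum_jX_jB_j(\tau_j)$ from $\nu(0)=0$. The weights $w_j(\tau_j(t))$ solve (1). Moreover,

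$$\frac d{dt}\sum_js_j^{2p}\Psi_j(\tau_j)=\langle Xu,y-Xu\rangle_n\le\tfrac14\|y\|_n^2 . \tag{5}$$

So on bounded time intervals each $\tau_j$ stays in a compact subset of its domain, and the solution is global.

For $p=1/2$, put $g_\ell=w_\ell-\omega_\ell$. Then $g_L=\tau$, and (4) gives $g_{\ell-1}=q_\ell(g_\ell)$ and $\Psi=q_1(g_1)$. If $g\ge2$ then $q_\ell(g)\ge2$, so $B(2)\ge2^L$. If $0\le g\le1-\alpha$ then $q_\ell(g)\le\vartheta g$, so $\Psi(1-\alpha)\le\vartheta^L$. ∎

**Proof of Theorem 5.1.** For any $p$ and $\bar u$, let $\Phi(t)=\sum_js_j^{2p}(\Psi_j(\tau_j)-\bar u_j\tau_j)$. Convexity of $\mathcal L$ gives

$$\Phi(0)=0,\qquad\dot\Phi=\sum_j(u_j-\bar u_j)\rho_j\le\mathcal L(\bar u)-\mathcal L(u). \tag{6}$$

The $j$-th term of $\Phi$ is smallest at $\tau_j=T_j(\bar u_j)$, and $\Psi_j\ge0$. Also, $\mathcal L$ is nonincreasing along (1). Hence

$$t\big(\mathcal L(u(t))-\mathcal L(\bar u)\big)\le-\Phi(t)\le\sum_js_j^{2p}\,\bar u_jT_j(\bar u_j). \tag{7}$$

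For $p=1/2$ and $|\bar u_j|\le2^L$, Lemma 4.1 gives $|T_j(\bar u_j)|\le2$. ∎

For later use, note that when $p=1/2$ the vector $\nu$ follows the gradient flow, with respect to $\langle\cdot,\cdot\rangle_n$, of the convex function

$$G(\nu)=\sum_js_j\Psi_j\big(\langle X_j,\nu\rangle_n/s_j\big)-\langle y,\nu\rangle_n ,$$

which is defined on all of $\mathbb R^n$.

## B Proof of Theorem 5.2

Let $\xi=\sqrt\eta+\epsilon$. Below, $K$ denotes a quantity of the stated form, enlarged a bounded number of times.

**Bounds along the flow.** By (4) and (5), $w_{j,1}\le W:=2Y\sqrt{\bar t}$ and $w_{j,\ell+1}^2\le1+2w_{j,\ell}$. Induction gives $|w_{j,\ell}|\le3W^{2^{1-\ell}}$. Therefore

$$\prod_\ell(|w_{j,\ell}|+2)\le5^LW^2\le K. \tag{8}$$

**One step.** Stop the iterates when some weight first differs from the flow by more than $\alpha_0/2$, or at time $\bar t$. Since $x_j^2=1$, the batch second moment entering $w_{j,\ell}$ is exactly $P_{j,\ell-1}^2$. Before stopping, it lies in $[1/K,K]$. The batch gradient at step $i$ is $-\hat\rho_{j,i}P_{j,\ell-1}Q_{j,\ell}$, where $\hat\rho_{j,i}=O(K)$ is conditionally unbiased for $\rho_j$. Every step therefore has size $O(K\eta)$.

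A bias-corrected EMA with factor $\beta$ is an average of past values with mean lag at most $1/(1-\beta)$. Writing $\bar\rho_{j,i}$ for the bias-corrected $\beta_1$-EMA of $\hat\rho_{j,i}$, we obtain

$$w^{(i+1)}_{j,\ell}-w^{(i)}_{j,\ell}=\eta\,\bar\rho_{j,i}\,Q^{(i)}_{j,\ell}+O(K\eta\xi).$$

The leading terms cancel in the increment of $w_{j,\ell+1}^2-2w_{j,\ell}$. This quantity, which the chain conserves, thus changes by $O(K\xi)$ in total.

**Comparison with a chain.** Suppose that $|w^{(i)}_{j,L}-\tau|=O(K\xi)$, and put $\Delta_\ell=|w^{(i)}_{j,\ell}-w_{j,\ell}(\tau)|$. As long as $\Delta_{\ell+1}\le1$,

$$\Delta_\ell\le\big(|w^{(i)}_{j,\ell+1}|+\tfrac12\big)\Delta_{\ell+1}+O(K\xi).$$

Downward induction and (8) show that every $\Delta_\ell$ is $O(K\xi)$.

**The dual path.** Let $\tilde\nu(t)=\int_0^t(y-Xu^{(\lfloor t'/\eta\rfloor)})\,dt'$. Summing geometric series shows that partial sums of $\bar\rho_{j,i}$ and of $\hat\rho_{j,i}$ differ by $O(K)$. By Doob's inequality and a union bound over $j$, the stopped martingales $\eta\sum_i(\hat\rho_{j,i}-\rho_j(u^{(i)}))$ are all $O(K\sqrt\eta)$ with probability at least $1-\delta$. On this event,

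$$w_{j,L}^{(\lfloor t/\eta\rfloor)}=\langle X_j,\tilde\nu(t)\rangle_n+O(K\xi).$$

The comparison with $\tau=\langle X_j,\tilde\nu(t)\rangle_n$ gives $\dot{\tilde\nu}=-\nabla G(\tilde\nu)+O(K\xi)$. Since $\nabla G$ is monotone, $\frac d{dt}\|\tilde\nu-\nu\|_n\le O(K\xi)$, and so $\|\tilde\nu-\nu\|_n=O(K\xi)$.

A second comparison, with $\tau=\tau_j(i\eta)$, puts every weight within $O(K\xi)$ of the flow. For small enough $\xi$ this is less than $\alpha_0/2$, so the iterates are not stopped early. The bound on $u$ follows from (8). ∎

## C Proof of Theorem 5.3(i)

**Lemma C.1.** *Let $p=1/2$, assume A1, and let all $s_j\le1$. Write $y=X\bar u+\zeta$, where $\bar u$ is supported on $S$ and $\zeta$ is orthogonal to the columns $X_S$. Suppose that $\nu^\star\in\operatorname{span}X_S$ and $t>0$ satisfy*

$$\langle X_j,\nu^\star\rangle_n=s_jT_j(\bar u_j)\quad(j\in S),\qquad\max\big\{|\langle X_j,\nu^\star\rangle_n|,\ t|\langle X_j,\zeta\rangle_n|\big\}\le s_j\bar\tau/4\quad(j\notin S).$$

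*Put $h=u-\bar u$, $H=\sum_{j\notin S}s_j|u_j|$ and $R^2=\|\nu^\star\|_n^2+2\kappa t$. Then $\|Xh(t)\|_n\le2R/t$ and $H(t)\le5R^2/(\bar\tau t)$.*

*Proof.* For $t'\le t$, let $\nu^\circ(t')=\nu^\star+t'\zeta$ and $\Delta=\nu-\nu^\circ$, so that $\dot\Delta=-Xh$. The coordinates $\tau_j^\circ=\langle X_j,\nu^\circ\rangle_n/s_j$ equal $T_j(\bar u_j)$ on $S$. Off $S$ they are at most $\bar\tau/2$ in absolute value.

For $j\in S$, monotonicity of $B_j$ gives $h_j(\tau_j-\tau_j^\circ)\ge0$. For $j\notin S$, convexity and nonnegativity of $\Psi_j$ give $u_j\tau_j\ge\bar\tau|u_j|-\Psi_j(\bar\tau)$. By Lemma 4.1,

$$\langle Xh,\Delta\rangle_n=\sum_js_jh_j(\tau_j-\tau_j^\circ)\ge\tfrac{\bar\tau}2H-\kappa . \tag{9}$$

The left side equals $-\frac12\frac d{dt'}\|\Delta\|_n^2$, so integration yields $\bar\tau\int_0^tH\le R^2$. We also have $t|\langle\zeta,Xh\rangle_n|\le\bar\tau H/4$ and $\langle\zeta,\Delta(0)\rangle_n=0$. Hence $t|\langle\zeta,\Delta(t)\rangle_n|\le R^2/4$.

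We now use the classical energy for convex gradient flows. For fixed $\nu'$, the function

$$t'^2\|r\|_n^2+2t'\big(G(\nu)-G(\nu')\big)+\|\nu-\nu'\|_n^2$$

is nonincreasing in $t'$, because its derivative is

$$t'^2\tfrac d{dt'}\|r\|_n^2+2\big(G(\nu)-G(\nu')-\langle\nabla G(\nu),\nu-\nu'\rangle_n\big)\le0 .$$

Take $\nu'=\nu^\circ(t)$, so that $\|\nu'\|_n^2=\|\nu^\star\|_n^2+t^2\|\zeta\|_n^2$. Since $G(\nu)+\langle\zeta,\nu\rangle_n=\sum_js_j(\Psi_j(\tau_j)-\bar u_j\tau_j)$, a termwise comparison gives

$$G(\nu(t))-G(\nu')\ge-\kappa-\langle\zeta,\Delta(t)\rangle_n .$$

Substituting $r=\zeta-Xh$, we find at time $t$ that

$$F:=t^2\|Xh\|_n^2+\|\Delta\|_n^2\le R^2+2t\langle\zeta,\Delta\rangle_n+2t^2\langle\zeta,Xh\rangle_n\le\tfrac32R^2+\tfrac12t\bar\tau H .$$

By (9), $\frac12t\bar\tau H\le\frac12F+\frac12R^2$. Thus $F\le4R^2$ and $t\bar\tau H\le5R^2$. ∎

**Proof of Theorem 5.3(i).** We use the restricted eigenvalue bound of [24, Lemma 1], with uncorrupted covariates. For $n\ge C\log d$, with probability at least $1-Ce^{-cn}$, every $h\in\mathbb R^d$ satisfies

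$$\|Xh\|_n^2\ge\tfrac12\|h\|_2^2-C\tfrac{\log d}n\|h\|_1^2.$$

Since $\|h\|_1\le\sqrt k\|h\|_2+\|h_{S^c}\|_1$ and $n\ge Ck\log d$, this implies

$$\|h\|_2\le2\|Xh\|_n+\|h_{S^c}\|_1/\sqrt k . \tag{10}$$

In particular, $\Sigma=X_S^\top X_S/n\succeq I/4$.

Let $\bar u$ be the least squares fit on $S$ and $\zeta$ its residual. Put $\mu=\sqrt{\log(d/\delta)/n}$. Given any $X_S$ with $\Sigma\succeq I/4$, Gaussian tail bounds give

$$\|\bar u-u^\star\|_\infty\le C\sigma\mu\le1,\qquad\|\zeta\|_n\le2\sigma,$$

except with probability $\delta/3$. Then $|T_j(\bar u_j)|\le2$. The vector $\nu^\star=X_S\Sigma^{-1}(T_j(\bar u_j))_{j\in S}$ meets the condition on $S$ in Lemma C.1 and has $\|\nu^\star\|_n\le4\sqrt k$.

Both $\nu^\star$ and $\zeta$ are independent of the columns outside $S$. By Hoeffding's inequality, except with probability $\delta/3$, all $j\notin S$ satisfy

$$|\langle X_j,\nu^\star\rangle_n|\le C\sqrt k\,\mu,\qquad|\langle X_j,\zeta\rangle_n|\le C\sigma\mu.$$

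Lemma C.1 therefore applies at every admissible $t$, with $R^2\le16k+2\kappa t$. By (10), $\|u(t)-\bar u\|_2\le C(\sqrt k/t+\kappa)$. Adding $\|\bar u-u^\star\|_2\le C\sigma\sqrt k\,\mu$ completes the proof. ∎

## D Proof of Theorem 5.3(ii)

We first show that for $p\ne1/2$ the threshold $T$ is sensitive to the lowest layers of a chain. We then find many irrelevant features whose thresholds lie far below that of feature 1.

In both lemmas, the chain has hidden initial weights in $[\alpha_0,\alpha]$, and $A_\ell=\prod_{\ell'\le\ell}\omega_{\ell'}$. Constants depend only on $p,\alpha_0,\alpha,\delta$.

**Lemma D.1.** *Let $1/2<p\le1$ and $\varepsilon_0=(1-\alpha^2)/2$. There are constants $C_0\ge1$, $\Lambda>1$ and $\theta\in(0,2p-1)$ for which the following hold.*

1. *If $e_i\le\varepsilon_0$, then $A_\ell\le P_\ell\le C_0A_\ell$ for all $\ell\le\min\{i,L-1\}$.*
2. *Each $e_i$ equals $\varepsilon_0$ at a unique $\tau^{(i)}>0$. Moreover, $B(\tau^{(L)})\le C\alpha^{L}$ and $B(\tau^{(1)})\ge c\Lambda^{L/2}$.*
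3. *If $B(\tau^{(L)})\le b\le b'\le B(\tau^{(1)})$, then $T(b')\le C(b'/b)^\theta\,T(b)$.*

*Proof.* We record three consequences of the integral formula in (4).

(a) Let $\varrho=(\alpha^2+\varepsilon_0)^p<1$. The integrand is at least $1/\varrho$ on $[0,\varepsilon_0]$. So $e_{\ell+1}\le\varepsilon_0$ implies $e_\ell\le\varrho\,e_{\ell+1}$.

(b) Since $\int_0^E(\alpha_0^2+v)^{-p}dv=o(E)$, there is a constant $E\ge\varepsilon_0$ such that $e_\ell\le E$ implies $e_{\ell+1}\le E$.

(c) If $e_\ell\ge\varepsilon_0$, splitting the integral at $e_\ell/2$ gives

$$w_\ell^{2p}\,\frac{e_{\ell+1}}{e_\ell}\ge\Lambda:=\frac12+\frac12\Big(\frac{1+\varepsilon_0}{1+\varepsilon_0/2}\Big)^p>1 .$$

By (a), $e_i\le\varepsilon_0$ implies $\sum_{\ell\le i}e_\ell\le C$. Since $w_\ell/\omega_\ell\le\exp(e_\ell/2\alpha_0^2)$, claim 1 follows.

Each $e_i$ is strictly increasing for $\tau>0$. If it stayed below $\varepsilon_0$, then (a) and (b) would bound all weights, although $B$ is onto. So $\tau^{(i)}$ exists, and (a) gives $\tau^{(L)}<\dots<\tau^{(1)}$. By (b), all $e_\ell\le E$ on $[0,\tau^{(1)}]$.

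Claim 1 bounds $B(\tau^{(L)})$. At $\tau^{(1)}$ we have $w_L^2\ge\varepsilon_0$, and multiplying (c) over $\ell<L$ gives $P_{L-1}^{2p}\ge\Lambda^{L-1}\varepsilon_0/E$. This proves claim 2.

For claim 3, let $\tau=T(b)\in[\tau^{(i+1)},\tau^{(i)}]$ and $\tau'=T(b')\in[\tau^{(i'+1)},\tau^{(i')}]$, with $i'\le i$. Put $\Gamma=A_{i'}/A_i\le\alpha_0^{-(i-i')}$. We have $2\Psi=\int P_i^{2p}\,de_{i+1}$ and $e_{i+1}(\tau)\in[\varepsilon_0,E]$. Claim 1 therefore puts $\Psi(\tau)$ within constant factors of $A_i^{2p}$, and likewise for $\tau'$. Hence

$$\Psi(\tau')/\Psi(\tau)\le C\,\Gamma^{2p}.$$

The weights above layer $i$ are increasing. So claim 1 and (c) give

$$\frac{b'}b\ge\frac\Gamma{C_0}\prod_{i'<\ell\le i}w_\ell(\tau')\ge\frac\Gamma{C_0}\Big(\frac{\Lambda^{i-i'}\varepsilon_0}E\Big)^{1/(2p)}\ge c\,\Gamma^{1+c_1}$$

for a constant $c_1>0$, which we take smaller than $2p-1$. Put $\theta=2p/(1+c_1)-1$ and $\psi=\Psi\circ T$. We have shown that $\psi(b')\le C(b'/b)^{1+\theta}\psi(b)$ throughout the stated range. Finally,

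$$T(b')-T(b)=\int_b^{b'}\frac{d\psi(v)}v\le\frac{\psi(b')}{b'}+\int_b^{b'}\frac{\psi(v)}{v^2}\,dv\le C\Big(\frac{b'}b\Big)^\theta\frac{\psi(b)}b ,$$

and $\psi(b)\le bT(b)$. ∎

**Lemma D.2.** *Let $p\in[0,1]\setminus\{1/2\}$ and $\chi=\operatorname{sign}(2p-1)$. There are constants $\gamma,c_2,C_2>0$ with the following property. Let $L\ge C_2$, $1\le\ell_0\le c_2L$, $z\in[\alpha_0^{\ell_0},1]$ and $Z=A_{\ell_0}$. Then there is a positive measurable function $\Xi$ of $(\omega_\ell)_{\ell>\ell_0}$ such that, for all $\Delta\ge0$,*

$$\chi\log(Z/z)\ge0\ \Rightarrow\ T(\delta)\ge\Xi,\qquad\chi\log(Z/z)\le-\Delta\ \Rightarrow\ T(2)\le C_2\sqrt L\,e^{-\gamma\Delta}\,\Xi . \tag{11}$$

*Proof.* **Case $p<1/2$.** Write $A=A_{L-1}$. By (4), $e_{\ell+1}\le e_\ell^{1-p}/(1-p)$. Since $4^{-p}\le1-p$, the inequality $e_{\ell+1}\ge4$ forces $e_\ell\ge4$. So $w_L\ge2$ implies $B\ge2^L$. As $w_L'=P_{L-1}^{1-2p}\ge A^{1-2p}$, we get $T(2)\le2A^{2p-1}$.

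While all hidden weights are at most 1, (4) gives $e_\ell\le e_{\ell+1}$. Put $\varepsilon_1^2=\min\{1-\alpha^2,\alpha_0^2\}/L$. By continuity, all $e_\ell\le\varepsilon_1^2$ as long as $w_L\le\varepsilon_1$. During this period $P_{L-1}\le A(1+1/L)^{L/2}\le2A$, and $B\le2\alpha^{L-1}<\delta$. Therefore

$$cL^{-1/2}A^{2p-1}\le T(\delta)\le T(2)\le2A^{2p-1}. \tag{12}$$

This gives (11) with $\Xi=cL^{-1/2}(zA/Z)^{2p-1}$ and $\gamma=1-2p$.

**Case $p>1/2$.** Let tildes refer to the shorter chain formed by the layers above $\ell_0$. In the full chain these layers trace the same curve, with $d\tilde\tau=P_{\ell_0}^{1-2p}d\tau$ and $B=P_{\ell_0}\tilde B$. For small $c_2$ and large $L$, Lemma D.1(2) gives

$$[\delta/C_0,\ 2\alpha_0^{-\ell_0}]\subset[\tilde B(\tilde\tau^{(L-\ell_0)}),\ \tilde B(\tilde\tau^{(1)})].$$

While $B\le2$ we have $\tilde B\le2/Z$. Hence $e_{\ell_0+1}\le\varepsilon_0$, and so $Z\le P_{\ell_0}\le C_0Z$. Consequently,

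$$T(\delta)\ge Z^{2p-1}\,\tilde T\big(\delta/(C_0Z)\big),\qquad T(2)\le C_0Z^{2p-1}\,\tilde T(2/Z).$$

Put $\gamma=2p-1-\theta>0$ and $\Xi_0=z^{2p-1}\tilde T(1/z)$, and apply Lemma D.1(3) to the shorter chain. For $Z\ge z$ it gives $T(\delta)\ge c(Z/z)^\gamma\Xi_0$. For $Z\le z$ it gives $T(2)\le C(Z/z)^\gamma\Xi_0$. Take $\Xi=c\,\Xi_0$. ∎

**Proof of Theorem 5.3(ii).** The training loss tends to zero by (7) with $\bar u=u^\star$. We prove the bound on $u_1$ with probability $1-3\delta$. Replacing $\delta$ by $\delta/3$ then gives the statement.

**Step 1: a deterministic criterion.** Suppose that a set $J\subset\{2,\dots,d\}$ supports a vector $\bar u$ with $X\bar u=X_1$ and $\|\bar u\|_\infty\le1$. Suppose also that

$$2\sum_{j\in J}T_j(2)\le T_1(\delta). \tag{13}$$

By (6), $\sum_{j\in J}\Psi_j(\tau_j)\le\sum_{j\in J}|\tau_j|$ at all times. Since $\Psi_j(\tau)\ge2(|\tau|-T_j(2))$, it follows that $\sum_{J}|\tau_j|\le2\sum_JT_j(2)$. All $s_j$ equal 1, so $\tau_1=\langle X\bar u,\nu\rangle_n=\sum_J\bar u_j\tau_j$. Thus $|\tau_1(t)|\le T_1(\delta)$, that is, $|u_1(t)|\le\delta$ for all $t$.

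**Step 2: finding $J$.** For an integer $N\le d$, put $\Delta=\gamma^{-1}\log(2C_2N\sqrt L)$. Suppose that $\ell_0$ and $z$ are admissible in Lemma D.2 and satisfy

$$\Pr[\chi\log(Z/z)\ge0]\ge1-\delta,\qquad\pi_0:=\Pr[\chi\log(Z/z)\le-\Delta]\ge\frac{2N}{\delta(d-1)} . \tag{14}$$

Call $j\ge2$ *good* if $\chi\log(Z_j/z)\le-\Delta$ and $\Xi_j\le\Xi_1$. Let $F$ be the distribution function of $\Xi$. With probability at least $1-2\delta$, chain 1 satisfies both $T_1(\delta)\ge\Xi_1$ and $F(\Xi_1)\ge\delta$.

Condition on such a chain. Since $Z_j$ and $\Xi_j$ depend on disjoint layers, the other indices are good independently with probability at least $\delta\pi_0$. By Chernoff's bound, there is a set $J$ of $N$ good indices except with probability $e^{-N/4}$. By (11), this set satisfies (13).

The set $J$ is independent of $X$. By [25, Theorem 5.39], if $N\ge C_3n$, an $N\times n$ matrix of independent uniform signs has smallest singular value at least $\sqrt N/2\ge\sqrt n$, except with probability $2e^{-cN}$. On this event, $X_J\bar u=X_1$ has a solution with $\|\bar u\|_2\le1$. For large $N$, Step 1 therefore applies with probability at least $1-3\delta$.

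**Step 3: choosing the parameters.** The variable $\chi\log Z$ is a sum of $\ell_0$ i.i.d. bounded variables, with some mean $\mu$ and variance $v>0$.

Suppose first that $L\ge C\log^2d$. Take $\ell_0=\lfloor c_2L\rfloor$ and $\chi\log z=\ell_0\mu-\sqrt{\ell_0v/\delta}$. For large $C$, this $z$ is admissible and $\Delta\le\sqrt{\ell_0}$ for all $N\le d$. Chebyshev's inequality gives the first condition in (14). The central limit theorem bounds $\pi_0$ below by a positive constant. So (14) holds for some $N\ge c'd$, with $c'>0$ constant. This covers $n\le c'd/C_3$.

It remains to treat $C\log d\le L=O(\log^2d)$ and $n\le d^c$. Take $N=\lceil d^{2c}\rceil$, so that $N\ge C_3n$ and $\Delta\le2\gamma^{-1}\log N$ for large $d$. Fix $\mu_1<\mu_2<\mu$ with $\pi_1=\Pr[\chi\log\omega\le\mu_1]>0$. Take

$$\ell_0=\lceil\Delta/(\mu_2-\mu_1)\rceil,\qquad\chi\log z=\ell_0\mu_2,$$

which are admissible for large $C$. The law of large numbers gives the first condition in (14). Also $\pi_0\ge\pi_1^{\ell_0}\ge N^{-C'}$, where $C'$ does not depend on $c$. So the second condition holds when $c$ is small enough. ∎

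## E Proof of Theorem 5.4

Except with probability $Mn^2/(2D)\le\delta$, no two examples share a token. Condition on such a sample, and let $J_i$ be the set of tokens of example $i$.

**AdaAct.** Observed tokens have $s_j=n^{-1/2}$. Apply Lemma C.1 with $S=\{0\}$, $\bar u_0=1$, $\zeta=0$ and $\nu^\star=T_0(1)\,y$. Its hypothesis holds because $|\langle X_j,\nu^\star\rangle_n|\le2s_j/\sqrt n\le s_j\bar\tau/4$. Since $D\ge n$, the root mean squared test error is at most

$$|h_0|+D^{-1/2}\sum_{j\ne0}|u_j|\le\|Xh\|_n+2H\le C(1/t+\kappa).$$

**Adam flows.** By Cauchy–Schwarz and $\beta_1^2<\beta_2$, Adam's normalized updates are uniformly bounded. Adam flows therefore exist and are Lipschitz. Near any positive time, the two EMAs of a coordinate converge uniformly to the partial derivative along the limit path and to its square. Hence $\dot w=-\operatorname{sign}(\partial\mathcal L/\partial w)$ almost everywhere on the set where that derivative is nonzero.

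So as long as $\rho_j$ keeps its initial sign, $u_j$ has that sign and magnitude $b_j(t)=t\prod_{\ell<L}(\omega_{j,\ell}+t)$. Define $t_j$ by $b_j(t_j)=\delta$. These times are i.i.d. Except with probability $\delta$, each token has conditional probability at least $\delta$ of satisfying $t_j\le t_0$, given $t_0$. By Chernoff's bound, except with further probability $ne^{-M\delta/8}\le\delta$, every $J_i$ contains at least $M\delta/2\ge1/\delta$ such tokens. Then

$$\sum_{j\in J_i}b_j(t_0)\ge1\quad\text{for all }i. \tag{15}$$

Put $r_i'=1-u_0-y_i\sum_{j\in J_i}u_j$, so that $\rho_0=\frac1n\sum_ir_i'$. Let $\hat t$ be the first zero of $\rho_0$, and consider $t<\min\{t_0,\hat t\}$. Then $u_0=b_0(t)\le\delta$.

Each of the $L$ terms of $\dot u_0$ is at most $\vartheta^{L-1}$ if $t\le\bar\tau/2$, and at most $2\delta/\bar\tau$ otherwise. Thus $0\le\dot u_0\le L/2$. For $j\in J_i$ and $r_i'\ne0$, the AM–GM inequality gives

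$$\operatorname{sign}(r_i')\,y_i\dot u_j=\sum_\ell\prod_{\ell'\ne\ell}|w_{j,\ell'}|\ge L\min\{1,|u_j|\}.$$

If $r_i'>0$, it follows that $\dot r_i'\le0$. If $r_i'<0$, then $\sum_{J_i}|u_j|\ge1-\delta$, so $\dot r_i'\ge L(1-\delta)-L/2>0$. Each $r_i'$ is therefore nonnegative and nonincreasing.

If $\hat t>t_0$, some $r_i'$ is positive throughout $[0,t_0]$. Its tokens then follow $b_j$, which contradicts (15). So $\hat t\le t_0$, every residual vanishes at $\hat t$, and $0\le u_0\le\delta$ on $[0,\hat t]$. Tokens are independent of the label, so the root mean squared test error is at least $1-u_0$. ∎

## F Proof of Theorem 5.5

**Two estimates for one branch.** Put $\iota=\bar\tau/(2\sqrt m)$. While all matrices of branch $j$ have operator norm at most 1, we have $\|\dot W_{j,\ell}\|_{\rm op}\le\sqrt m\,|\rho_j|$. So as long as $\int_0^t|\rho_j|\le\iota$, these norms are at most $\vartheta$ and $|u_j|\le\vartheta^L$.

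Next, $\dot u_j=\rho_jK_j$, where $K_j=\sum_\ell\|b_{j,\ell}\|_2^2\|a_{j,\ell-1}\|_1$. Since $u_j=b_{j,\ell}^\top a_{j,\ell}$, for $u_j\ne0$ we have

$$K_j\ge u_j^2\max_\ell\frac{\|a_{j,\ell-1}\|_2}{\|a_{j,\ell}\|_2^2}\ge|u_j|^{1-1/(2^L-1)}\ge\min\{1,|u_j|\}. \tag{16}$$

The middle step bounds the maximum below by the geometric mean with weights $2^{\ell-1}/(2^L-1)$. This mean telescopes, with $a_{j,0}=1$ and $a_{j,L}=u_j$.

**Irrelevant branches.** Let $\mu=\max_{i\ne j}|\langle X_i,X_j\rangle_n|$. By Hoeffding's inequality and the hypotheses, with probability at least $1-\delta$,

$$k\mu\le1/8,\qquad\kappa\le\varepsilon/8,\qquad(k\mu+\kappa)t_*<\iota.$$

Put $h=u-u^\star$ and $E=\|h_S\|_\infty$. As long as $\int_0^t|\rho_j|\le\iota$ for all $j\notin S$,

$$|\rho_j+h_j|\le k\mu E+\kappa\quad(j\in S),\qquad|\rho_j|\le k\mu E+\kappa\quad(j\notin S).$$

When $E\ge\varepsilon$, any coordinate attaining $E$ therefore satisfies $\frac d{dt}|h_j|\le-\frac34K_jE$. So $E\le1$, and for $j\notin S$ the integral $\int|\rho_j|$ stays below $\iota$ up to time $t_*$. In particular, $\|h_{S^c}\|_1\le\kappa$ on $[0,t_*]$.

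**Relevant branches.** Let $j\in S$, and by symmetry take $u_j^\star=1$. We have $|\rho_j|\le2$, and $\rho_j\ge1/4$ whenever $u_j\le1/2$.

Up to time $t_1=\iota A/(2L)$, each matrix moves by at most $A/(2L)$. Hence $K_j\ge\|a_{j,L-1}\|_2\ge A/2$ on that interval, and $u_j(t_1)\ge At_1/8$. By (16), $\dot u_j\ge u_j/4$ until $u_j$ reaches $1/2$, and it cannot then fall below $1/2$. This takes time $O(\log(Lm/A))$.

Afterwards $K_j\ge1/2$ for all $j\in S$. So $E$ decays exponentially at rate $3/8$ until it reaches $\varepsilon$, and it stays at most $\varepsilon$ up to $t_*$. For large $C_1$ we obtain $\|h(t_*)\|_2\le\sqrt k\,\varepsilon+\kappa$. ∎

## G Proof of Theorem 5.6

**Part (i).** Let $v_{\ell,j}$ be the diagonal entries of $V_\ell$. Put $U_\ell=\sum_jv_{\ell,j}=1+\mathbb E\|a^{(\ell)}\|_2^2$ and

$$N_\ell=\sum_{i,j}(\Theta^{(\ell)}_{ij})^2(v_{\ell-1,j}^p+\epsilon).$$

Let $g^{(\ell)}$ be the backpropagated gradient of the per-example loss with respect to $z^{(\ell)}$. Pairing (3) with $\Theta^{(\ell)}$ gives $\lambda N_\ell=-\mathbb E\langle g^{(\ell)},z^{(\ell)}\rangle$.

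Since $\phi'(z)z=\phi(z)$, we have $\langle g^{(\ell)},z^{(\ell)}\rangle=\langle g^{(\ell+1)},W^{(\ell+1)}a^{(\ell)}\rangle$, where $W^{(\ell+1)}$ is $\Theta^{(\ell+1)}$ without its bias column. Pairing (3) with $W^{(\ell+1)}$ now shows that $N_\ell$ equals the non-bias part of $N_{\ell+1}$. Convexity and nonnegativity of the loss give $\lambda N_L\le\mathcal L_0$. Hence $N_\ell\le\mathcal L_0/\lambda$ for every $\ell$.

By the Minkowski, Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\|z^{(\ell)}\|_2^2\le\sum_i\Big(\sum_j|\Theta^{(\ell)}_{ij}|\,v_{\ell-1,j}^{1/2}\Big)^2\le N_\ell\sum_jv_{\ell-1,j}^{1-p}\le N_\ell\,(m+1)^p\,U_{\ell-1}^{1-p}.$$

Since $U_{\ell-1}\ge1$, we get $U_\ell\le\big(1+(m+1)^p\mathcal L_0/\lambda\big)U_{\ell-1}^{1-p}$. Iterating and using $\sum_{i\ge0}(1-p)^i=1/p$ proves the bound.

**Part (ii).** Take a trunk of $h=L/2$ scalar layers, followed by two separate heads of $h$ scalar layers each, without biases. The example is $x=1$, $y=(1,1)$, and the loss is $\frac12\|f-y\|_2^2$.

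When all weights equal 1, the regularized objective is $3\lambda h/2=1/8$. A global minimizer therefore has $f_1,f_2\ge1/2$, and the objective is differentiable there. Stationarity says that each weight in head $i$ has square $F_i=f_i(1-f_i)/\lambda$, and each trunk weight has square $F=F_1+F_2$. For a head with $F_i\le F/2$,

$$\tfrac14\le f_i^2=F^hF_i^h\le2^{-h}F^{2h}.$$

So the last trunk activation has square $F^h\ge2^{L/4-1}$.

For AdaAct, part (i) gives the bound $O(L^2)$. To construct a fixed point, choose positive weights so that the squared weight times the incoming activation equals $N$ in the trunk and $N/2$ in the heads. The common output $f(N)$ is continuous and increasing, with $f(0^+)=0$ and $f(2)\ge1$.

Equation (3) reduces to $\lambda N=2f(1-f)$. The left side is smaller when $f=1/2$ and larger when $f=1$, so a solution exists in between. It satisfies $1-f=\lambda N/(2f)\le2\lambda$, and its loss is at most $4\lambda^2$. ∎
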